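\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title[One estimator for many intensities]{Estimating the intensities of many
random measures by a single plug-in estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marginal densities, conditional densities and hazard rates are intensities of
random measures built from one and the same observation. Given $L$ of them and an
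arbitrary estimator of each, computed from a third of an i.i.d.\ sample of size
$3n$, we construct a single randomized estimator of the law of the observation
whose plug-in intensities are all nearly as good. Each Hellinger-type risk is at
most three times that of the given estimator, plus a term of order $\log(eL)/n$,
which is multiplied by $\log(en)$ for hazard rates on a bounded interval. The law
is only assumed to have a density with respect to a known measure. The term
$\log L/n$ cannot be avoided, and no such result holds for conditional variances.
For marginal densities the bounds hold simultaneously with high probability. For
laws on the unit ball of $\R^d$, this yields one estimator all of whose
$r$-dimensional projections satisfy an oracle inequality over dyadic histograms of
depth at most $\lceil\log_2n\rceil$, at an additive cost of order $rd\log(nd)/n$.
\end{abstract}
\maketitle

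\section{Introduction}
We observe independent copies of a variable $Z$ whose unknown law $P$ has a density
with respect to a known probability $\lambda$. One sample often serves to solve
many problems of the following kinds.

\smallskip
\noindent{\bf Problem 1: Marginal densities.}
We want the density of a statistic $U(Z)$, for instance a group of coordinates or a
linear projection of a random vector. It may be smooth for some statistics and
irregular for others.

\noindent{\bf Problem 2: Conditional densities.}
We want the law of some coordinates of $Z$ given some others. The error is averaged
over the true law of the conditioning variables.

\noindent{\bf Problem 3: Hazard rates.}
The variable $Z$ consists of a censored survival time and of covariates. We want
the hazard rate given various subsets of these covariates.

\noindent{\bf Problem 4: Local estimation.}
We want the density of $Z$ on a region $I$, with an accuracy that depends on its
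behaviour on $I$ only. The regions of interest may overlap.
\smallskip

Baraud and Birg\'e (2009) introduced a framework that fits all of these. There are
two random measures $N$ and $M$, the target is the function $s$ such that
$\E[N(A)]=\E[\int_As\,dM]$ for all $A$, and the loss is a squared Hellinger
distance weighted by $M$. They select a histogram that satisfies an oracle
inequality. Far more general selection rules are available, see Birg\'e (2006),
Baraud (2011) and Baraud, Birg\'e and Sart (2017), and fast ones for univariate
densities, see Compton and Li (2026). These methods treat one target at a time.

Applied to several targets, they return answers that need not come from any
probability. Separately fitted conditional laws, for example, are usually
incompatible; see Arnold and Press (1989) and Heckerman et al.\ (2000). If we
instead estimate $P$ and read the targets off the estimate, the answers are
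coherent, but they may inherit the poor accuracy of a density estimator in high
dimension. Must coherence be paid for in accuracy? If the error of each separate
estimator were known, we could take any law that lies within the known distances
of all of them. But these errors depend on unknown features of $P$ and cannot in
general be estimated; see Robins and van der Vaart (2006).

We show that coherence costs a constant factor and an additive term. Let
$s_{j,P}$, $j\in\J$, be countably many intensities. Let $\hat s_j$ be arbitrary
estimators of them, based on $n$ observations, and let
$\sum_je^{-\Delta_j}\le1$. From $2n$ further observations we build a randomized
estimator $\tilde P$ such that, for every $P\ll\lambda$ and every $j$,
\begin{equation}\label{intro}
\E\bigl[H_{j,P}^2(s_{j,\tilde P},s_{j,P})\bigr]\le
3\,\E\bigl[H_{j,P}^2(\hat s_j,s_{j,P})\bigr]+71\,\Gamma_j\frac{\Delta_j+2}{n}.
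\end{equation}
Here $H_{j,P}$ is the Hellinger-type distance of the $j$th problem, weighted by the
true mean of $M$. The number $\Gamma_j$ is a bound on masses that does not depend
on $P$ (Assumption~{\bf B} below). It equals $2$ in Problems 1, 2 and 4, and
$2+\log n$ in Problem 3 on a bounded time interval.

In particular, any $d$ estimators of the conditional laws of each coordinate of a
$d$-dimensional vector given the others can be replaced by the conditionals of one
positive joint density. The cost is a factor $3$ and a term of order $\log(ed)/n$,
even when the joint density cannot be estimated at all.

For Problems 1 and 4 the bounds hold simultaneously with high probability, and
this lets us treat infinite families without weights. If $P$ is carried by the
unit ball of $\R^d$, one estimator attains, in every direction, the
one-dimensional rate corresponding to the unknown H\"older exponent $\alpha\le1$
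of the square root of that marginal density, up to an additive term of order
$d\log(nd)/n$. Likewise, one estimator satisfies a local oracle inequality on every
set of a given countable Vapnik--Chervonenkis class. All our results are
statistical; we do not claim that the estimators can be computed quickly.

The search for estimators that are good for several purposes goes back at least to
Bickel and Ritov (2003), who ask for a rate-optimal density estimator that is also
efficient for a class of linear functionals. Gin\'e and Nickl (2009) give an
adaptive solution for the density and the distribution function. Bounds that hold
on many regions at once are known in regression and classification. They rest on
the specialists of Freund et al.\ (1997); see Chatterjee and Goswami (2022), Tosh
and Hsu (2022) and Sun et al.\ (2026). For a single density and the total
variation loss, Bousquet, Kane and Moran (2019) show the benefit of estimators that
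are not chosen among the candidates. We know of no earlier result of the form
\eqref{intro} for arbitrary marginal and conditional laws.

Our main tool comes from sequential forecasting. A forecaster can prevent any
weighted family of fair bets from making money: see Levin (1976), Foster and Vohra
(1998), Sandroni (2003), Vovk, Takemura and Shafer (2005), and the related notion
of outcome indistinguishability of Dwork et al.\ (2021). Two uses of this idea are
close to ours. Chernov and Vovk (2009) forecast binary outcomes against experts
who each have their own loss function. Appel and Kosoy (2025) obtain forecasts
that are close, in Hellinger distance, to any convex set of a given list that
contains the truth. A version of our Theorem~\ref{fixed} could be derived along
their lines. For conditional laws, however, the distance to a convex set weights
the errors by the forecast, whereas \eqref{intro} weights them by $P$. Moreover,
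the usual minimax and fixed point arguments require compactness, which the set of
all densities lacks. We replace them by an almost sure convergence and a
data-driven stopping rule.

Section~\ref{method} describes the framework, the estimator and the main theorem.
Random and deterministic measures $M$ are treated in Sections~\ref{random}
and~\ref{determ}. Section~\ref{lower} gives two lower bounds. The upper bounds
derive from one inequality, proved in Section~\ref{unify}. The remaining proofs are
in Section~\ref{proofs}.

Throughout, measurable spaces are countably generated and $C$ denotes a numerical
constant that may vary. We write $\PP$ for the set of probabilities $P\ll\lambda$,
identified with their densities, $\|\cdot\|$ for the norm of
$\mathbb{L}_1(\lambda)$, and $P(g)=\int g\,dP$. For finite measures,
$H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Numbered results of Baraud and
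Birg\'e (2009) refer to its arXiv version.

\section{Presentation of the method}\label{method}
\subsection{The statistical framework}
Let $\Z$ be the space in which $Z$ takes its values. A \emph{view} consists of a
measurable space $\X$ and two kernels $z\mapsto N_z$ and $z\mapsto M_z$ from $\Z$
to $\X$, with bounded total masses. We set $PN=\int N_z\,dP(z)$ and
$PM=\int M_z\,dP(z)$, and we require that $PN\ll PM$ for all $P\in\PP$. We call $M$
the \emph{exposure}. The intensity and the loss attached to the view are
\[
s_P=\frac{dPN}{dPM}\qquad\mbox{and}\qquad
H_P^2(t,t')=\int_\X\bigl(\sqrt t-\sqrt{t'}\bigr)^2\,dPM .
\]
This is the loss of Baraud and Birg\'e (2009), with $M$ replaced by its mean. If
$p\in\PP$ has a positive density, then $PM\ll pM$ for every $P\in\PP$. Hence $s_p$
is determined $PM$-almost everywhere, and $H_P^2(s_p,s_P)$ does not depend on a
choice of version.

We consider a countable family of views $(\X_j,N_j,M_j)$, $j\in\J$, and weights
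satisfying
\begin{equation}\label{kraft}
\sum_{j\in\J}e^{-\Delta_j}\le1 .
\end{equation}
For each $j$ we are given a \emph{candidate} $t_j$, that is, a measurable function
from $\X_j$ to $\R_+$. The same view may occur several times with different
candidates. The following assumption concerns the views only, and not the true
law.

\smallskip
\noindent{\bf B}: {\it There are numbers $\Gamma_j>0$ and a set $\RR\subset\PP$ of
positive densities such that $\inf_{p\in\RR}\|p-f\|\le2/n$ for every $f\in\PP$
and, for all $p\in\RR$ and $j\in\J$,}
\begin{equation}\label{mass}
N_{j,z}(\X_j)+\int s_{j,p}\,dM_{j,z}\le\Gamma_j\qquad
\mbox{\it for $\lambda$-almost all }z.
\end{equation}

\subsection{The test functions}
For $t,u\ge0$ let $\psi(t,u)=(t-u)/(t+u)$, with $\psi(0,0)=-1$. This ratio is used
for robust testing by Suresh (2021). We compare a law $p$ with the candidate $t_j$
by means of
\[
A_{j,p}(z)=\frac{1}{53\,\Gamma_j}\int\psi(t_j,s_{j,p})\,
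\bigl(dN_{j,z}-s_{j,p}\,dM_{j,z}\bigr),
\]
which we set to $0$ on the null set where \eqref{mass} fails. Define
\[
\ell_j(p)=-\log P\bigl((1+A_{j,p})^{-1}\bigr).
\]

\begin{prop}\label{test}
Let $p\in\PP$ satisfy \eqref{mass}. Assume that $p$ is positive or that $M_{j,z}$
does not depend on $z$. Then $|A_{j,p}|\le1/53$, $p(A_{j,p})=0$ and, for every
$P\in\PP$,
\begin{equation}\label{gain}
H_{j,P}^2(s_{j,p},s_{j,P})\le3H_{j,P}^2(t_j,s_{j,P})
+\frac{212}{3}\,\Gamma_j\,\ell_j(p).
\end{equation}
\end{prop}

Thus a bet that multiplies a capital by $1+A_{j,p}(Z)$ is fair under $p$. It is
profitable under $P$ as soon as $s_{j,p}$ is much worse than $t_j$. For a
probability vector $v$ on $\J$, we set
\[
G_{v,p}=\sum_{j\in\J}v(j)A_{j,p}.
\]

\subsection{The estimation procedure}\label{procedure}
Assume {\bf B}. We use two independent samples $Z'_1,\dots,Z'_n$ and
$Z_1,\dots,Z_n$. We replace $\RR$ by a dense sequence of its elements. We also
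discard the indices with $\Delta_j>n$, so that $\J$ becomes finite. If none is
left, $\tilde P$ is any element of $\RR$. Let $\W$ be a finite $1/n$-net, for the
$\ell_1$ distance, of the set of probability vectors on $\J$.

\smallskip
\noindent{\it Step 1.} For each $w\in\W$, start from $S_{w,0}=0$. For $k\ge1$, let
$f_{w,k}$ be the density proportional to $\exp(S_{w,k-1}/n)$, let $q_{w,k}$ be the
first element of $\RR$ with $\|q_{w,k}-f_{w,k}\|<3/n$, and set
\[
S_{w,k}=S_{w,k-1}+G_{w,q_{w,k}} .
\]
This step uses neither sample. Running exponential weights to reach an approximate
equilibrium follows Freund and Schapire (1999); see also Zhang et al.\ (2025).

\smallskip
\noindent{\it Step 2.} Let
\[
\tau(z)=\inf\bigl\{l\ge1\ :\ S_{w,k}(z)\le k/n\ \mbox{ for all }k\ge l
\mbox{ and }w\in\W\bigr\}
\]
and $T=\max_{i\le n}\tau(Z'_i)$. By Lemma~\ref{finite} below, $T$ is almost surely
finite.

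\smallskip
\noindent{\it Step 3.} For $i=1,\dots,n$, let $v_i$ be the probability vector with
\begin{equation}\label{weights}
v_i(j)\ \propto\ e^{-\Delta_j}\prod_{l<i}\bigl(1+A_{j,p_l}(Z_l)\bigr).
\end{equation}
Let $w_i$ be a nearest point to $v_i$ in $\W$. Draw $K_i$ uniformly in
$\{1,\dots,T\}$ and set $p_i=q_{w_i,K_i}$. Finally, $\tilde P$ is one of
$p_1,\dots,p_n$, drawn uniformly at random.

\subsection{Risk bounds}
\begin{thm}\label{main}
Under \eqref{kraft} and Assumption~{\bf B}, the randomized estimator $\tilde P$
belongs to $\RR$ and satisfies, for every $P\in\PP$ and every $j\in\J$,
\[
\E\bigl[H_{j,P}^2(s_{j,\tilde P},s_{j,P})\bigr]\le
3H_{j,P}^2(t_j,s_{j,P})+71\,\Gamma_j\frac{\Delta_j+2}{n}.
\]
If the candidates are estimators $\hat s_j$ based on a third independent sample,
then \eqref{intro} holds.
\end{thm}

The bound involves neither the size of $\Z$ nor any property of the density of
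$P$. The candidates may be mutually incompatible, and a bad candidate does not
affect the bounds of the other views. The estimator $\tilde P$ is the same for all
$j$, but each bound is on an expectation. For random exposures we do not know
whether the bounds can be made to hold simultaneously with high probability.

\section{The case of a random exposure}\label{random}
\subsection{Conditional densities}
Let $\Z=\Z_1\times\dots\times\Z_d$ and
$\lambda=\lambda_1\otimes\dots\otimes\lambda_d$. For disjoint subsets $a$ and $b$
of $\{1,\dots,d\}$, consider the view
\[
\X=\Z_a\times\Z_b,\qquad N_z=\delta_{(z_a,z_b)},\qquad
M_z=\lambda_a\otimes\delta_{z_b}.
\]
Its intensity is the density of the conditional law $P_{a|b}$ of $Z_a$ given $Z_b$.
The loss of a conditional law $Q$ is
\[
h^2_{a|b}(Q)=\int H^2\bigl(Q(\cdot|z_b),P_{a|b}(\cdot|z_b)\bigr)\,dP(z).
\]
Marginal laws correspond to $b=\varnothing$. Both terms on the left of
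\eqref{mass} equal $1$. Hence {\bf B} holds with $\Gamma_j=2$ and any dense set
$\RR$ of positive densities, and Theorem~\ref{main} gives the following.

\begin{prop}\label{cond}
Consider $L$ pairs $(a,b)$. For each, let $\hat Q_{a|b}$ be any estimator of the
conditional density based on $n$ observations. There is a randomized estimator
$\tilde P$ with positive density, based on $3n$ observations in all, such that for
every $P\in\PP$ and each of these pairs,
\[
\E\bigl[h^2_{a|b}(\tilde P_{a|b})\bigr]\le3\,\E\bigl[h^2_{a|b}(\hat Q_{a|b})\bigr]
+\frac{142(\log L+2)}{n}.
\]
\end{prop}

For the laws of each coordinate given all the others, $L=d$. For all marginal and
conditional laws together, $\log L\le d\log3$. When $\Z$ is finite and $\lambda$ is
uniform, every law belongs to $\PP$. When $\lambda$ is the Lebesgue measure on
$[0,1)^d$, we may take for $\RR$ the positive dyadic histograms, so that $\tilde P$
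is itself a histogram.

Regression functions can be added to the list. If $V(Z)\in[0,1]$, the view
$N_z=V(z)\delta_{U(z)}$, $M_z=\delta_{U(z)}$ has intensity $\E[V\,|\,U=\cdot]$ and
satisfies \eqref{mass} with $\Gamma=2$.

\subsection{Hazard rates with censoring and covariates}
Let $Z=(X,D,W)$, where $X\ge0$ is a possibly censored time, $D=1$ indicates an
observed failure, and $W$ is a covariate. Let $\lambda$ be the product of the
standard exponential law, the uniform law on $\{0,1\}$ and a reference law for $W$.
To each statistic $U=U(W)$ we attach the view
\[
N_Z=D\,\1_{X<1}\,\delta_{(X,U)},\qquad
M_Z=\bigl(\1_{t\le X}\1_{[0,1)}(t)\,dt\bigr)\otimes\delta_U .
\]
Its intensity is the rate of observed failures at time $t<1$ given $U$. This is the
conditional hazard rate of the survival time when the censoring is independent of
it given $U$.

\begin{prop}\label{hazard}
Any countable family of such views satisfies Assumption~{\bf B} with
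$\Gamma_j=2+\log n$. This remains true if marginal, conditional or regression
views are added with $\Gamma_j=2$.
\end{prop}
\begin{proof}
Let $\RR$ be the set of positive densities $p$ with $p(X\ge1\,|\,W)\ge1/(en)$
almost surely. If $f$ is a positive density and $f_W$ is the corresponding density
of $W$, regarded as a function on $\Z$, then $(1-1/n)f+f_W/n$ belongs to $\RR$ and
lies within $2/n$ of $f$. Positive densities are dense in $\PP$, which gives the
first part of {\bf B}. For $p\in\RR$, the intensity $s_p$ is at most the
conditional hazard rate of $X$ given $U$. Hence
$\int s_p\,dM_Z\le-\log p(X\ge1\,|\,U)\le1+\log n$.
\end{proof}

\section{The case of a deterministic exposure}\label{determ}
We now assume that $M_{j,z}=\nu_j$ does not depend on $z$. Then $s_{j,P}$ is linear
in $P$, the loss $H_j$ does not depend on $P$, and \eqref{mass} holds for all
$p\in\PP$ as soon as $\Gamma_j\ge2\sup_zN_{j,z}(\X_j)$. We fix such numbers
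$\Gamma_j>0$. Problem~1 corresponds to $N_z=\delta_{U(z)}$, and Problem~4 to
$N_z=\1_I(z)\delta_z$. In this setting we can control all the views on a single
event. We can also keep the estimator in any closed convex set that contains the
truth.

\begin{thm}\label{fixed}
Assume that the exposures are deterministic and that \eqref{kraft} holds. Let
$\RR$ be a nonempty closed convex subset of $\PP$. There is a nonrandomized
estimator $\tilde P\in\RR$, based on $n$ observations, such that for every
$P\in\RR$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
H_j^2(s_{j,\tilde P},s_{j,P})\le3H_j^2(t_j,s_{j,P})
+71\,\Gamma_j\frac{2\Delta_j+2\xi+1}{n}\qquad\mbox{for all }j\in\J .
\]
\end{thm}

In the next two applications, $\RR$ is chosen so that finitely many views control
infinitely many.

\subsection{All the projections of a random vector}
For $1\le r\le d$, let $\U_r$ be the set of $r\times d$ matrices with orthonormal
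rows, and let $UP$ be the image of $P$ by $U\in\U_r$. Fix an integer $l\ge1$. Let
$\M_r$ be the set of partitions of $[-1,1]^r$ obtained by recursively splitting
some cubes into $2^r$ equal cubes, down to depth at most $l$. These are the tree
partitions of Baraud and Birg\'e (2009), with a bound on the depth. For
$m\in\M_r$, let $S_m$ be the set of measures whose Lebesgue density is constant on
each cube of $m$ and vanishes outside $[-1,1]^r$.

\begin{thm}\label{proj}
There is a randomized estimator $\tilde P$, based on $2n$ observations, which is a
probability on $\R^d$ and has the following property. For every law $P$ on the unit
ball of $\R^d$ and every $\xi>0$, with probability at least $1-2e^{-\xi}$,
\[
H^2(U\tilde P,UP)\le C\left[\inf_{m\in\M_r}\left\{H^2(UP,S_m)+\frac{|m|}{n}\right\}
+\frac{rd\,(l+\log(nd))+\xi}{n}\right]
\]
for all $1\le r\le d$ and all $U\in\U_r$.
\end{thm}

Here $P$ need not have a density. Take $n\ge2$ and $l=\lceil\log_2n\rceil$. Suppose
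that $UP$ has a density whose square root is H\"older on $[-1,1]^r$, with exponent
$\alpha\le1$ and constant $R$. The regular partition of depth $k$ has
$|m|=2^{rk}$ and $H^2(UP,S_m)\le C(r)R^24^{-\alpha k}$. Choosing
$2^k\le n^{1/(2\alpha+r)}<2^{k+1}$, we get
\[
\E\bigl[H^2(U\tilde P,UP)\bigr]\le
C(r,R)\left[n^{-2\alpha/(2\alpha+r)}+\frac{d\log(nd)}{n}\right].
\]
The first term is the usual $r$-dimensional rate. It dominates as long as
$d\log(nd)\le n^{r/(2\alpha+r)}$. The values of $\alpha$ and $R$ are unknown and may
change with $U$, and nothing is assumed about the other projections.

\subsection{All the cells of a Vapnik--Chervonenkis class}
For a density $f\in\PP$ and a measurable set $I$, let
$b(I)=\inf_{c\ge0}\int_I(\sqrt f-\sqrt c)^2\,d\lambda$.

\begin{thm}\label{vc}
Let $\C$ be a countable class of measurable subsets of $\Z$ with
Vapnik--Chervonenkis dimension at most $V$, where $1\le V\le n$, and let $\xi>0$.
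There is an estimator $\tilde f\in\PP$, based on $2n$ observations and depending
on $\xi$, such that for every true density $f\in\PP$, with probability at least
$1-2e^{-\xi}$,
\[
\int_I\Bigl(\sqrt{\tilde f}-\sqrt f\Bigr)^2d\lambda\le
6\,b(I)+C\,\frac{V\log(en/V)+\xi}{n}\qquad\mbox{for all }I\in\C .
\]
\end{thm}

Summing over cells gives an oracle inequality for every finite partition of $\Z$,
or of a part of $\Z$, into members of $\C$. No condition on common refinements of
partitions is needed.

\section{Two lower bounds}\label{lower}
The first bound shows that coherence has a price even when each view has only one
estimator, so that there is nothing to select.

\begin{prop}\label{price}
Let $L\ge2$, $n\ge L\log L$, and let $P_0$ be uniform on $\Z=\{1,\dots,L\}$. For
any possibly randomized estimator $\tilde P$ based on $n$ observations, one of the
two quantities
\[
\E_{P_0}\bigl[H^2(\tilde P,P_0)\bigr],\qquad
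\max_{j\le L}\,\sup_P\,\E_P\Bigl[\Bigl(\sqrt{\tilde P(j)}-\sqrt{P(j)}\Bigr)^2\Bigr]
\]
is at least $\log L/(512n)$.
\end{prop}

The constant estimator $P_0$ makes the first quantity zero, and the empirical
frequencies make the second at most $1/n$. Hence, for these $L+1$ views, the
remainder in \eqref{intro} cannot be of smaller order than $\log L/n$, whatever
constant replaces $3$.

The second bound shows that it matters that the targets are intensities. Laws that
share an intensity also share it with their mixtures. For a conditional parameter
without this property, no analogue of Proposition~\ref{cond} holds.

\begin{prop}\label{nonconvex}
Let $\theta$ be a continuous real function on the set of probabilities on a finite
set $E$. Assume that $\theta(Q_0)=\theta(Q_1)\ne\theta(\bar Q)$ for some mixture
$\bar Q$ of $Q_0$ and $Q_1$. There is $c>0$ such that the following holds for all
$n$ and $K\ge n^2$. Observe $n$ copies of $(U,Y)$, where $U$ is uniform on
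$\{1,\dots,K\}$ and $Y\in E$ has law $P_u$ given $U=u$. Then any possibly
randomized estimator $(\tilde P_u)_{u\le K}$ satisfies one of the following:
\begin{itemize}
\item[i)] $K^{-1}\sum_u\E[H^2(\tilde P_u,P_u)]\ge c$ when $P_u=\bar Q$ for all $u$;
\item[ii)] $K^{-1}\sum_u\E[(\theta(\tilde P_u)-\theta(P_u))^2]\ge c$ for some law
with $\theta(P_u)=\theta(Q_0)$ for all $u$.
\end{itemize}
\end{prop}

The constant estimators $\bar Q$ and $\theta(Q_0)$ have zero risk in cases i) and
ii) respectively. The proposition applies to the conditional variance, with
$Q_0=\delta_0$ and $Q_1=\delta_1$.

\section{A unifying inequality}\label{unify}
Let $p_1,\dots,p_n$ be random elements of $\PP$ for which $|A_{j,p_i}|\le1/53$.
Let $\F_i$ be generated by $(p_l,Z_l)_{l\le i}$, and assume that $Z_i$ has law $P$
and is independent of $(\F_{i-1},p_i)$. Define $v_i$ by \eqref{weights}.

\begin{thm}\label{unif}
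Assume \eqref{kraft} and that, for some number $\eps\ge0$,
\begin{equation}\label{neutral}
\E\bigl[P(G_{v_i,p_i})\,\big|\,\F_{i-1}\bigr]\le\eps\qquad\mbox{for }1\le i\le n.
\end{equation}
Then $\E[\sum_i\ell_j(p_i)]\le\Delta_j+n\eps$ for every $j$. Moreover, for $\xi>0$,
with probability at least $1-e^{-\xi}$,
\[
\sum_{i=1}^n\ell_j(p_i)\le2\Delta_j+2\xi+n\eps\qquad\mbox{for all }j\in\J .
\]
\end{thm}
\begin{proof}
Set $B_{j,i}=\prod_{l\le i}(1+A_{j,p_l}(Z_l))$ and
$B_i=\sum_je^{-\Delta_j}B_{j,i}$. Then $B_0\le1$ and
$B_i=B_{i-1}(1+G_{v_i,p_i}(Z_i))$. By \eqref{neutral}, $\E[B_n]\le e^{n\eps}$. By the
definition of $\ell_j$ and successive conditioning, the variable
\[
D_j=B_{j,n}^{-1}\exp\Bigl(\sum_i\ell_j(p_i)\Bigr)
\]
has expectation $1$. Since $B_{j,n}\le e^{\Delta_j}B_n$,
\[
\sum_i\ell_j(p_i)\le\Delta_j+\log B_n+\log D_j ,
\]
and the first claim follows from Jensen's inequality.

Next let $D=\sum_je^{-\Delta_j}D_j$, so that $\E[D]\le1$. For all $j$, the
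right-hand side above is at most $2\Delta_j+\log(B_nD)$. The Cauchy--Schwarz
inequality gives $\E[\sqrt{B_nD}]\le e^{n\eps/2}$. Hence $\log(B_nD)\le n\eps+2\xi$
with probability at least $1-e^{-\xi}$.
\end{proof}

\section{Proofs}\label{proofs}
\subsection{Proof of Proposition~\ref{test}}
\begin{lem}\label{scalar}
Let $s,t,u\ge0$, $x=|\sqrt s-\sqrt u|$, $y=|\sqrt s-\sqrt t|$ and $\psi=\psi(t,u)$.
Then
\[
(s-u)\psi\ge x^2-2y^2\qquad\mbox{and}\qquad(s+u)\psi^2\le13(x^2+y^2).
\]
\end{lem}
\begin{proof}
Both claims are clear if $t=u=0$. Otherwise let $\beta=1+\psi=2t/(t+u)$, so that
$2t-\beta u=\beta t$. Expanding the squares gives
\[
(s-u)\psi-x^2+2y^2=\beta(s+t)-4\sqrt{st}+2\sqrt{su}
\ge2\sqrt s\,\bigl[\sqrt u-(2-\beta)\sqrt t\,\bigr].
\]
The bracket is nonnegative, since $(2-\beta)\sqrt t=2u\sqrt t/(t+u)\le\sqrt u$.

For the second claim, $\sqrt{s+u}\le x+\sqrt{2u}$ by the triangle inequality in
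$\R^2$. Moreover $|\psi|\le1$ and
\[
\sqrt u\,|\psi|\le\frac{|t-u|}{\sqrt{t+u}}\le\sqrt2\,|\sqrt t-\sqrt u|
\le\sqrt2\,(x+y).
\]
Hence $\sqrt{s+u}\,|\psi|\le3x+2y$, whose square is at most $13(x^2+y^2)$.
\end{proof}

We drop the index $j$ and write $\psi=\psi(t,s_p)$ and $g=53\Gamma A_p$. By
\eqref{mass}, $|g|\le\Gamma$. For $Q\in\PP$, the definition of $s_Q$ gives
\begin{equation}\label{mean}
Q(g)=\int\psi\,(s_Q-s_p)\,dQM .
\end{equation}
In particular $p(g)=0$.

Let $a=H_P^2(s_p,s_P)$ and $b=H_P^2(t,s_P)$. By \eqref{mass},
\begin{equation}\label{trivial}
a\le\int(s_p+s_P)\,dPM\le\Gamma ,
\end{equation}
and we may assume $b<\infty$. Lemma~\ref{scalar} and \eqref{mean} give
$P(g)\ge a-2b$. The Cauchy--Schwarz inequality for the measure $N_z+s_pM_z$ gives
$g^2(z)\le\Gamma\int\psi^2\,(dN_z+s_p\,dM_z)$. Therefore
\[
P(g^2)\le\Gamma\int\psi^2(s_P+s_p)\,dPM\le13\,\Gamma(a+b).
\]
Finally $-\log x\ge1-x$, and $(1+x)^{-1}\le1-x+\frac{53}{52}x^2$ for $|x|\le1/53$.
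Thus
\[
\ell(p)\ge P(A_p)-\frac{53}{52}P(A_p^2)
\ge\frac{1}{53\Gamma}\left(a-2b-\frac{a+b}{4}\right)
=\frac{3(a-3b)}{212\,\Gamma}.
\]
This is \eqref{gain}.\qed

\subsection{Proof of Theorem~\ref{main}}
\begin{lem}\label{finite}
The function $\tau$ is finite $\lambda$-almost everywhere.
\end{lem}
\begin{proof}
Fix $w\in\W$ and $k\ge1$, and write $G=G_{w,q_{w,k}}$. By Proposition~\ref{test},
$|G|\le1/53$ and $q_{w,k}(G)=0$. Hence $f_{w,k}(G)\le3/(53n)$. Using
$e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\frac{\lambda(e^{S_{w,k}/n})}{\lambda(e^{S_{w,k-1}/n})}=f_{w,k}\bigl(e^{G/n}\bigr)
\le1+\frac{3}{53n^2}+\frac{1}{(53n)^2}\le e^{1/(2n^2)} .
\]
Markov's inequality now gives $\lambda(S_{w,k}>k/n)\le e^{-k/(2n^2)}$, which is
summable in $k$. Since $\W$ is finite, the Borel--Cantelli lemma concludes.
\end{proof}

If $\Delta_j>n$, the bound of the theorem follows from \eqref{trivial}. We turn to
the indices kept by the procedure.

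As $P\ll\lambda$, the variable $T$ is almost surely finite. Let
$\rho=P(\{z:\tau(z)>T\})$, which is a function of $Z'_1,\dots,Z'_n$. Its
expectation is the probability that $\tau(Z_1)$ strictly exceeds all the
$\tau(Z'_i)$. By exchangeability, $\E[\rho]\le1/(n+1)$.

We now work conditionally on $Z'_1,\dots,Z'_n$. For every $w\in\W$, the function
$S_{w,T}/T$ is at most $1/n$ on $\{\tau\le T\}$ and at most $1/53$ elsewhere.
Moreover $|G_{v_i,p}-G_{w_i,p}|\le1/(53n)$ for all $p\in\RR$. Averaging over $K_i$,
we get
\[
\E\bigl[P(G_{v_i,p_i})\,\big|\,\F_{i-1}\bigr]
\le\frac{1}{53n}+\frac{P(S_{w_i,T})}{T}
\le\frac{1}{53n}+\frac1n+\frac{\rho}{53}=:\eps .
\]
Theorem~\ref{unif} therefore applies. Since $\E[n\eps]\le2$, integrating over the
$Z'_i$ gives
\[
\E\bigl[\ell_j(\tilde P)\bigr]=\frac1n\sum_{i=1}^n\E[\ell_j(p_i)]
\le\frac{\Delta_j+2}{n}.
\]
We conclude with \eqref{gain} and $212/3<71$.

All the choices made by the procedure are among fixed countable sets, so it
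depends measurably on random candidates. Conditioning on the third sample gives
\eqref{intro}.\qed

\subsection{Proof of Theorem~\ref{fixed}}
\begin{lem}\label{ekeland}
In the setting of Theorem~\ref{fixed}, for every probability vector $v$ there is
$p\in\RR$ such that $Q(G_{v,p})\le1/n$ for all $Q\in\RR$. It can be chosen
measurably in $v$ and in the candidates.
\end{lem}
\begin{proof}
For each $t\ge0$, the function $\psi(t,\cdot)$ is continuous on $\R_+$ and bounded
by $1$. Set $\Psi(t,u)=-\int_0^u\psi(t,x)\,dx$ and
\[
F(p)=\sum_j\frac{v(j)}{53\,\Gamma_j}\int\Psi(t_j,s_{j,p})\,d\nu_j .
\]
Since $\int|s_{j,p}-s_{j,q}|\,d\nu_j\le\Gamma_j\|p-q\|/2$ and
$\int s_{j,p}\,d\nu_j\le\Gamma_j/2$, the function $F$ is bounded and Lipschitz on
$\RR$. By dominated convergence and \eqref{mean},
\begin{equation}\label{deriv}
\lim_{h\downarrow0}\frac{F(p+h(Q-p))-F(p)}{h}=-Q(G_{v,p}).
\end{equation}

We apply the variational principle of Ekeland (1974). To make the measurability
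plain, we use the construction of Borwein and Preiss (1987). Let $\eta=1/(2n)$ and
$F_0=F$. For $k\ge0$, let $g_k$ be the first element of a fixed dense sequence of
$\RR$ with $F_k(g_k)<\inf_\RR F_k+\eta4^{-k}$, and set
$F_{k+1}=F_k+\eta2^{-k-1}\|\cdot-g_k\|$. As $F_{k+1}(g_k)=F_k(g_k)$,
\[
\eta2^{-k-1}\|g_{k+1}-g_k\|\le F_k(g_k)+\eta4^{-k-1}-\inf_\RR F_k\le2\eta4^{-k}.
\]
Hence $g_k$ converges to some $p\in\RR$, which is measurable as a limit of
measurable choices. The $F_k$ converge uniformly to a continuous function
$F_\infty$, and $p$ minimizes $F_\infty$. Since $F_\infty-F$ is $\eta$-Lipschitz,
$F(q)\ge F(p)-\eta\|q-p\|$ for all $q\in\RR$. By the convexity of $\RR$ and
\eqref{deriv}, $Q(G_{v,p})\le\eta\|Q-p\|\le1/n$.
\end{proof}

Define $v_i$ by \eqref{weights}, let $p_i$ be given by Lemma~\ref{ekeland} for
$v=v_i$, and set $\tilde P=n^{-1}\sum_ip_i\in\RR$. We use jointly measurable
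versions of the $s_{j,p_i}$, which exist because $\mathbb{L}_1(\nu_j)$ is
separable. If $P\in\RR$, then \eqref{neutral} holds with $\eps=1/n$. The function
$u\mapsto(\sqrt u-\sqrt s)^2$ is convex and $p\mapsto s_{j,p}$ is linear, so
\[
H_j^2(s_{j,\tilde P},s_{j,P})\le\frac1n\sum_{i=1}^nH_j^2(s_{j,p_i},s_{j,P}).
\]
The result follows from \eqref{gain} and the second part of
Theorem~\ref{unif}.\qed

\subsection{Proof of Theorem~\ref{proj}}
We use two results of Baraud and Birg\'e (2009), their Lemma~2 and Theorem~8. Let
$Q$ be a probability with a Lebesgue density on $\R^r$. Let $\bar Q_m$ and
$\hat Q_m$ be the elements of $S_m$ that give each cube of $m$, respectively, its
$Q$-probability and its empirical frequency in an $n$-sample from $Q$. Then
$H^2(Q,\bar Q_m)\le2H^2(Q,S_m)$ and, with probability at least $1-e^{-x}$,
$nH^2(\hat Q_m,\bar Q_m)\le8|m|+202x$. On this event,
\begin{equation}\label{hist}
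H^2(\hat Q_m,Q)\le4H^2(Q,S_m)+\frac{16|m|+404x}{n}.
\end{equation}

\noindent{\it Smoothing.} Let $\sigma=2^{-l}/(nd)$, and let $\phi$ denote the
centered Gaussian law with covariance $\sigma^2\mathrm{Id}$, in any dimension. We
add independent noises with law $\phi$ to the observations. Their law becomes
$P'=P*\phi$. It belongs to
\[
\RR=\{Q*\phi\ :\ Q\mbox{ is a law on the closed unit ball}\}.
\]
Take for $\lambda$ the standard Gaussian law. The set $\RR$ is convex, and it is
compact in $\mathbb{L}_1(\lambda)$ by weak compactness and Scheff\'e's lemma. For
$U\in\U_r$ we have $U(Q*\phi)=(UQ)*\phi$. The joint convexity of $H^2$ and its value
for two Gaussian laws give
\[
H^2(Up,U'p)\le\frac{\|U-U'\|_{\rm op}^2}{4\sigma^2}\qquad
\mbox{for }p\in\RR\mbox{ and }U,U'\in\U_r .
\]
By a volume argument, $\U_r$ has a $(\sigma/\sqrt n)$-net $\U'_r$ for the operator
norm with $|\U'_r|\le(3\sqrt n/\sigma)^{rd}$. Thus each $U\in\U_r$ has a neighbour
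$U'\in\U'_r$ with
\begin{equation}\label{net}
H(Up,U'p)\le n^{-1/2}\qquad\mbox{for all }p\in\RR .
\end{equation}

\noindent{\it The estimator.} The indices are the triples $j=(r,U',m)$ with
$U'\in\U'_r$ and $m\in\M_r$. The view is $N_z=\delta_{U'z}$, with the standard
Gaussian law on $\R^r$ as exposure. Its loss is $H^2$ between measures on $\R^r$,
and $\Gamma_j=2$. The candidate is the histogram $\hat Q_m$ for $Q=U'P'$, computed
from the first $n$ observations. We set
\[
\Delta_j=r+\log|\U'_r|+2|m| .
\]
The tree of $m$ has fewer than $2|m|$ nodes, and one bit per node gives a prefix
code for it. Hence $\sum_me^{-2|m|}\le1$ and \eqref{kraft} holds.

Let $\tilde P\in\RR$ be given by Theorem~\ref{fixed}, applied to the last $n$
observations. We use \eqref{hist} with $x=\Delta_j+\xi$ for each $j$. With
probability at least $1-2e^{-\xi}$, for all $(r,U',m)$,
\begin{equation}\label{onnet}
H^2(U'\tilde P,U'P')\le12H^2(U'P',S_m)+C\,\frac{|m|+rd(l+\log(nd))+\xi}{n}.
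\end{equation}

\noindent{\it Return to $U$ and $P$.} Fix $U\in\U_r$, its neighbour $U'$ and
$m\in\M_r$. Let $t\in S_m$ attain $h=H(UP,S_m)$. The square root of the density of
$t$ is an orthogonal projection of that of the absolutely continuous part of $UP$.
Hence $t$ has mass at most $1$.

The density of $t$ is constant on cubes of side $2^{1-l}$. A translation by a
vector $y$ therefore moves it by at most $2^l\sum_k|y_k|$ in $\mathbb{L}_1$. Since
$H^2$ is bounded by the $\mathbb{L}_1$ distance,
$H^2(t*\phi,t)\le2^lr\sigma\le1/n$. Convolution does not increase $H$, so
\eqref{net} gives
\[
H(U'P',t)\le H(U'P',UP')+H\bigl((UP)*\phi,t*\phi\bigr)+H(t*\phi,t)
\le h+2n^{-1/2}.
\]
This also bounds $H(U'P',S_m)$ in \eqref{onnet}. Finally,
\begin{align*}
H(U\tilde P,UP)&\le H(U\tilde P,U'\tilde P)+H(U'\tilde P,U'P')+H(U'P',t)+H(t,UP)\\
&\le H(U'\tilde P,U'P')+2h+3n^{-1/2},
\end{align*}
and \eqref{onnet} concludes.\qed

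\subsection{Proof of Theorem~\ref{vc}}
Let $P$ have density $f$. Call two members of $\C$ equivalent if they contain the
same points among the first $n$ observations. By Sauer's lemma there are at most
$(en/V)^V$ classes. Let $\mathcal{E}$ be the family of symmetric differences of
equivalent members.

We use the following bound of Blumer et al.\ (1989). If a countable class has at
most $\Pi$ traces on any $2n$ points and $n\delta\ge8$, the probability that one of
its sets has $P$-measure larger than $\delta$ and misses an $n$-sample is at most
$2\Pi\,2^{-n\delta/2}$. For symmetric differences, $\Pi\le(2en/V)^{2V}$. Hence, for
$\delta=C(V\log(en/V)+\xi)/n$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{empty}
P(A)\le\delta\qquad\mbox{for all }A\in\mathcal{E}.
\end{equation}

Let $\RR$ be the closure of the convex set
$\{p\in\PP:\sup_{A\in\mathcal{E}}p(A)<2\delta\}$. This set is open in $\PP$, so a
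dense sequence in it can be extracted measurably from one of $\PP$. If it is empty,
we set $\tilde f=1$. From now on we assume \eqref{empty}, so that $P\in\RR$.

In each class, let $\gamma$ be the infimum of the $\lambda$-measures of its
members. Choose a representative $J$ with $\lambda(J)\le(1+1/n)\gamma$ if
$\gamma>0$, and any representative otherwise. We claim that every $I$ in the class
of $J$ satisfies
\begin{equation}\label{rep}
b(J)\le2b(I)+2\delta+1/n .
\end{equation}
If $\gamma=0$, the class contains sets of arbitrarily small $P$-measure, so
$b(J)\le P(J)\le\delta$. If $\gamma>0$, let $c$ attain $b(I)$. Then
$\sqrt c=\int_I\sqrt f\,d\lambda/\lambda(I)$, so that $c\lambda(I)\le1$. Therefore
\[
c\lambda(J\setminus I)\le c\lambda(I\setminus J)+\frac1n
\le2\int_{I\setminus J}(\sqrt f-\sqrt c)^2d\lambda+2P(I\setminus J)+\frac1n .
\]
Since
$b(J)\le\int_{I\cap J}(\sqrt f-\sqrt c)^2d\lambda+P(J\setminus I)+c\lambda(J\setminus I)$,
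this proves \eqref{rep}.

Let $K=\lceil\sqrt{n/V}\,\rceil$. For each representative $J$ with $\lambda(J)>0$,
take the view $N_z=\1_J(z)\delta_z$, $M_z=\1_J\lambda$, with the constant candidates
$k^2/(K^2\lambda(J))$ for $0\le k\le K$. By Pythagoras' theorem, one of them has
loss at most $b(J)+V/n$. We apply Theorem~\ref{fixed}, with equal weights, to the
last $n$ observations. With conditional probability at least $1-e^{-\xi}$, the
resulting $\tilde f\in\RR$ satisfies
\[
\int_J\Bigl(\sqrt{\tilde f}-\sqrt f\Bigr)^2d\lambda\le3b(J)+C\delta
\]
for all representatives $J$. If $I$ is in the class of $J$, the same integral over
$I\setminus J$ is at most $\int_{I\setminus J}(\tilde f+f)\,d\lambda\le3\delta$.
Together with \eqref{rep}, this proves the theorem.\qed

\subsection{Proof of Proposition~\ref{price}}
Let $\eta=\sqrt{\log L/(nL)}\le1/L$ and $P_j=(1-\eta)P_0+\eta\delta_j$. Write
$\mathbb{P}_j$ for the law of the sample under $P_j$, together with any
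randomization. Since $\eta/2\le P_j(j)-1/L\le1/L$, the number
$g=\sqrt{P_j(j)}-L^{-1/2}$ satisfies
\[
g^2\ge\frac{\eta^2L}{32}=\frac{\log L}{32n}.
\]
Moreover
$\E_{P_0}[(d\mathbb{P}_j/d\mathbb{P}_0)^2]=(1+\eta^2(L-1))^n\le L$.

Let $\Omega_j$ be the event $\tilde P(j)^{1/2}\ge L^{-1/2}+g/2$. If
$\mathbb{P}_j(\Omega_j)<1/2$ for some $j$, the second quantity in the proposition
is at least $g^2/8$. Otherwise, the Cauchy--Schwarz inequality gives
$\mathbb{P}_0(\Omega_j)\ge1/(4L)$ for all $j$. The first quantity is then at least
$\sum_j\mathbb{P}_0(\Omega_j)g^2/4\ge g^2/16$.\qed

\subsection{Proof of Proposition~\ref{nonconvex}}
The function $Q\mapsto H^2(Q,\bar Q)+(\theta(Q)-\theta(Q_0))^2$ is continuous and
positive on a compact set. Let $4c>0$ be its minimum.

Draw the $P_u$ independently in $\{Q_0,Q_1\}$ with mean $\bar Q$. The $n$ observed
values of $U$ are distinct with probability at least $1-n^2/(2K)\ge1/2$. On this
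event, the sample has the same distribution as when $P_u=\bar Q$ for all $u$.

The losses in i) and ii) equal $K^{-1}\sum_uH^2(\tilde P_u,\bar Q)$ and
$K^{-1}\sum_u(\theta(\tilde P_u)-\theta(Q_0))^2$. They are functions of the
estimator only, and their sum is always at least $4c$. Hence the risk in i) and
the average of the risks in ii) add up to at least $2c$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

APPEL, A.\ and KOSOY, V. (2025). Regret bounds for robust online decision making.
arXiv:2504.06820.

ARNOLD, B.C.\ and PRESS, S.J. (1989). Compatible conditional distributions.
{\it J. Amer. Statist. Assoc.} {\bf 84}, 152--156.

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks.
{\it Probab. Theory Related Fields} {\bf 151}, 353--401.

BARAUD, Y.\ and BIRG\'E, L. (2009). Estimating the intensity of a random measure by
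histogram type estimators. {\it Probab. Theory Related Fields} {\bf 143}, 239--284.
arXiv:math/0608663.

BARAUD, Y., BIRG\'E, L.\ and SART, M. (2017). A new method for estimation and model
selection: $\rho$-estimation. {\it Invent. Math.} {\bf 207}, 425--517.

BICKEL, P.J.\ and RITOV, Y. (2003). Nonparametric estimators which can be
``plugged-in''. {\it Ann. Statist.} {\bf 31}, 1033--1053.

BIRG\'E, L. (2006). Model selection via testing: an alternative to (penalized)
maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf 42}, 273--325.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D.\ and WARMUTH, M.K. (1989). Learnability
and the Vapnik--Chervonenkis dimension. {\it J. ACM} {\bf 36}, 929--965.

BORWEIN, J.M.\ and PREISS, D. (1987). A smooth variational principle with
applications to subdifferentiability and to differentiability of convex functions.
{\it Trans. Amer. Math. Soc.} {\bf 303}, 517--527.

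BOUSQUET, O., KANE, D.\ and MORAN, S. (2019). The optimal approximation factor in
density estimation. {\it Proceedings of COLT}.

CHATTERJEE, S.\ and GOSWAMI, S. (2022). Spatially adaptive online prediction of
piecewise regular functions. arXiv:2203.16587.

CHERNOV, A.\ and VOVK, V. (2009). Prediction with expert evaluators' advice.
{\it Proceedings of ALT}.

COMPTON, S.\ and LI, J. (2026). Density estimation for Hellinger via
minimum-distance estimators: mixtures of Gaussians, log-concave, and more.
arXiv:2606.11469.

DWORK, C., KIM, M.P., REINGOLD, O., ROTHBLUM, G.N.\ and YONA, G. (2021). Outcome
indistinguishability. {\it Proceedings of STOC}.

EKELAND, I. (1974). On the variational principle. {\it J. Math. Anal. Appl.}
{\bf 47}, 324--353.

FOSTER, D.P.\ and VOHRA, R.V. (1998). Asymptotic calibration. {\it Biometrika}
{\bf 85}, 379--390.

FREUND, Y.\ and SCHAPIRE, R.E. (1999). Adaptive game playing using multiplicative
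weights. {\it Games Econom. Behav.} {\bf 29}, 79--103.

FREUND, Y., SCHAPIRE, R.E., SINGER, Y.\ and WARMUTH, M.K. (1997). Using and
combining predictors that specialize. {\it Proceedings of STOC}.

GIN\'E, E.\ and NICKL, R. (2009). An exponential inequality for the distribution
function of the kernel density estimator, with applications to adaptive estimation.
{\it Probab. Theory Related Fields} {\bf 143}, 569--596.

HECKERMAN, D., CHICKERING, D.M., MEEK, C., ROUNTHWAITE, R.\ and KADIE, C. (2000).
Dependency networks for inference, collaborative filtering, and data visualization.
{\it J. Mach. Learn. Res.} {\bf 1}, 49--75.

LEVIN, L.A. (1976). Uniform tests of randomness. {\it Soviet Math. Dokl.}
{\bf 17}, 337--340.

ROBINS, J.\ and van der VAART, A. (2006). Adaptive nonparametric confidence sets.
{\it Ann. Statist.} {\bf 34}, 229--253.

SANDRONI, A. (2003). The reproducible properties of correct forecasts.
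{\it Internat. J. Game Theory} {\bf 32}, 151--159.

SUN, H., CHZHEN, E., GANASSALI, L.\ and STOLTZ, G. (2026). A general condition for
fast rates in multi-group learning. arXiv:2610.26198.

SURESH, A.T. (2021). Robust hypothesis testing and distribution estimation in
Hellinger distance. {\it Proceedings of AISTATS}.

TOSH, C.\ and HSU, D. (2022). Simple and near-optimal algorithms for hidden
stratification and multi-group learning. {\it Proceedings of ICML}.

VOVK, V., TAKEMURA, A.\ and SHAFER, G. (2005). Defensive forecasting.
{\it Proceedings of AISTATS}.

ZHANG, B.H., ANAGNOSTIDES, I., TEWOLDE, E., BERKER, R.E., FARINA, G., CONITZER, V.\
and SANDHOLM, T. (2025). Expected variational inequalities.
{\it Proceedings of ICML}.
\par}
\end{document}
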